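# Instance-Optimal Safe Reinforcement Learning for Stochastic Reach-Avoid Problems, With or Without a Safety Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning in an unknown Markov decision process when, in each of $K$ episodes, the probability of visiting an unsafe set must stay below a threshold. Standard regret bounds need a baseline policy with a positive safety margin, and they blow up as the margin vanishes. Our goal is to determine what safety costs on each individual instance. We first show that, under arbitrary prior knowledge, one coefficient governs this cost. Every learner that is safe with sufficiently high confidence pays it. One algorithm, given an upper bound on the coefficient, pays at most a polynomial multiple of that bound plus a standard $\sqrt K$ term. When the prior knowledge is a baseline policy, we identify an *effective margin* that replaces the safety margin in both upper and lower bounds. It can be positive when the safety margin is zero. In particular, no baseline margin is needed when failures are recoverable.

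*Key words:* Safe reinforcement learning, constrained Markov decision processes, reach-avoid problems, instance optimality.

## 1 Introduction

Reinforcement learning (RL) improves a controller by experimenting with it. In a safety-critical system, the experiments must themselves be safe. This requirement is usually expressed through a constrained Markov decision process [1]. We use the probabilistic notion of $p$-safety [2]: in every episode, the probability of visiting an unsafe state before the goal may not exceed $p$.

A learner can meet this requirement only if it knows something in advance. The usual assumption is a baseline policy whose risk is at most a known $p^s<p$. The margin $d=p-p^s$ then pays for exploration. This excludes a natural specification, "never be riskier than the current controller", for which $d=0$.

***Related literature:***

*Safety in every episode:* Pessimism about the constraint, combined with an inflated exploration bonus, gives regret of order $\sqrt K/d$ [3–6]. The sharpest dependence on the margins known to us is $\sqrt K/\zeta+1/(d\zeta)$, due to Zuo and Stradi [7]. Here $\zeta\ge d$ is the largest margin of any policy. They allow adversarial losses and several constraints, and they prove a matching worst-case lower bound.

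*Reach-avoid problems:* Mazumdar, Wisniewski and Bujorianu [8, 9] study $p$-safe learning. They observe in simulations that knowing a *proxy set* speeds up learning. In [9], which is our starting point, unsafe states are not terminal, and entropy regularization is proposed to remove the factor $1/d$. However, the weight of that regularizer is proportional to $1/d$ and multiplies a term in the last step of the regret proof. That argument therefore does not remove the factor.

*Complexity measures:* Instance-dependent bounds for step-wise constraints appear in [10]. In unconstrained learning, the information ratio [11] and the decision-estimation coefficient [12] trade regret against information. Our coefficient is modelled on them. Safety makes it a lower bound at each fixed instance, even for a learner designed for that instance.

*Certifying policies from data:* The expansion of a certified safe set is central to [13], and robust comparison with a baseline to [14]. Convexity of reachability probabilities in logarithmic variables is used for verification in [15]. We use it to exchange a maximum over policies with a minimum over models.

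***Our contributions:***

i) We define a *certification coefficient* $\mathsf C(P)$ for every kernel $P$, every $K$ and every form of prior knowledge, including proxy sets and safe actions. Any learner that is safe with sufficiently high confidence has regret at least $\mathsf C(P)/100$ on $P$.

ii) We give an algorithm that, given $\bar{\mathsf C}\ge\mathsf C(P)$, has regret $\tilde{\mathcal O}(|\mathcal X|^2|\mathcal A|\bar{\mathsf C}+T|\mathcal X|\sqrt{|\mathcal A|K})$, where $T$ bounds the episode length. No margin or Slater condition is assumed. An example shows that the input $\bar{\mathsf C}$ cannot be dispensed with.

iii) For a known baseline, we define the effective margin $m\in[d,\zeta]$. Without knowing $m$ or $\zeta$, the same algorithm has regret of order $\sqrt K/\zeta+1/(m\zeta)$. Under a regularity assumption, a term $1/m$ is necessary on each instance with small $m$, up to polynomial factors.

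iv) We characterize when sublinear regret is possible at $d=0$. The non-terminal unsafe states of [9] play a key role: after the first failure of an episode, further experiments add no risk.

Section 2 formulates the problem. Section 3 treats arbitrary prior knowledge, and Section 4 treats baselines. Section 5 gives examples, and Section 6 concludes. Most proofs are in the Appendix.

## 2 Background and Problem Formulation

The finite state set $\mathcal X$ is partitioned into nonempty sets of living states $H$, unsafe states $U$ and goal states $E$. The action set $\mathcal A$ is finite. We write $z=(x,a)$ and $Z_t=(X_t,A_t)$. A kernel $Q$ has rows $Q_z=Q(z,\cdot)$ for $x\notin E$. The true kernel $P$ is unknown. The cost $c(z)\in[-1,1]$ is known.

An episode starts at $x_0\in H$. It stops on reaching $E$ or after $T$ steps. Unsafe states do not stop it. This includes the model of [9], where $E$ is always reached within $T$ steps. Let $\tau$ be the minimum of $T$ and the first hitting time of $U\cup E$.

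Policies may randomize and use the history of the current episode. The set $\Omega$ of trajectories has at most $(|\mathcal X||\mathcal A|)^T$ elements. The probability of $\omega\in\Omega$ factors as
$$\mathbb P^Q_\pi(\omega)=\pi(\omega)\,Q(\omega),$$
where $\pi(\omega)$ is the product of the action probabilities and $Q(\omega)$ is the product of the transition probabilities. We identify $\pi$ with the vector $(\pi(\omega))_\omega$. The policies then form a polytope of dimension less than $|\Omega|$, and all expectations are linear in $\pi$. A convex combination is played by drawing one of its policies at the start of the episode.

The *safety function* $S^Q_\pi$ is the probability that the episode visits $U$. The expected total cost is $V^Q_\pi$. The symbol $\lesssim$ hides a universal constant, $\tilde{\mathcal O}$ also hides logarithms, and $\wedge,\vee$ denote minimum and maximum.

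**Definition 1 ($p$-safety).** Fix $p\in(0,1)$. A policy is *safe for $Q$* if $S^Q_\pi\le p$. For a set $\mathcal Q$ of kernels, $\Pi(\mathcal Q)$ is the set of policies that are safe for every $Q\in\mathcal Q$.

Prior knowledge is an arbitrary known set $\mathcal M$ of kernels. For example, a stationary baseline $\pi^s$ with risk at most $p^s\le p$ corresponds to
$$\mathcal M^s=\{Q: S^Q_{\pi^s}\le p^s\}.$$
A proxy set $U'\subset H$ imposes $Q(x,a,U)=0$ for $x\in H\setminus U'$. Safe actions impose upper bounds on $Q(x,a^s(x),U)$.

***The learning problem:***

A learner chooses $\pi_k$ from the earlier episodes and its own randomness, for $k=1,\dots,K$. It is *$\delta$-safe on $\mathcal M$* if, whichever $Q\in\mathcal M$ is true, all its policies are safe for $Q$ with probability at least $1-\delta$.

**Definition 2 (Regret).** Let $V^*$ be the least cost of a policy that is safe for $P$. Set
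$$\mathcal R(\pi)=V^P_\pi-V^*,\qquad R(K)=\sum_{k=1}^K\mathcal R(\pi_k).$$

We make one standing assumption.

**Assumption 1.** $P\in\mathcal M$ and $\Pi(\mathcal M)\neq\emptyset$.

## 3 Certified $p$-Safe RL (C-pSRL) Algorithm

Let $b(z)\ge0$ describe the uncertainty about row $z$. Define
$$\mathcal M_b=\Big\{Q\in\mathcal M:\big(\sqrt{Q(z,y)}-\sqrt{P(z,y)}\big)^2\le \tfrac{b(z)}{|\mathcal X|}\ \ \forall z,y\Big\},$$
$$I^Q_\pi(b)=\mathbb E^Q_\pi\Big[1\wedge\sum_t b(Z_t)\Big].$$
The set $\mathcal M_b$ contains the models that remain plausible. The quantity $I^P_\pi(b)$ measures how much of the uncertainty one episode of $\pi$ encounters.

**Definition 3 (Certification coefficient).**
$$\mathsf C(P)=\sup_{b\ge0}\ \min_{\pi\in\Pi(\mathcal M_b)}\ \frac{\mathcal R(\pi)}{I^P_\pi(b)+1/K}.$$

The coefficient is small if, in every state of knowledge, some certifiably safe policy is either nearly optimal or informative.

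**Theorem 1 (Lower bound on every instance).** *Let $\delta_0=(|\mathcal X||\mathcal A|)^{-2T}/100$. For every $P\in\mathcal M$, every learner that is $\delta_0$-safe on $\mathcal M$ has $R(K)\ge\mathsf C(P)/100$ with probability at least $1/2$.*

**Proof.** Safe policies have nonnegative regret, so we may assume $\mathsf C(P)>0$. Fix $0<\gamma<\mathsf C(P)$. For some $b$, every $\pi\in\Pi(\mathcal M_b)$ satisfies
$$\mathcal R(\pi)>\gamma\big(I^P_\pi(b)+1/K\big).\tag{1}$$

For $Q\in\mathcal M_b$, consider the policies that are safe for $Q$ and violate (1). These sets are compact and convex, and they have no common point. By Helly's theorem, compact convex sets in dimension $n$ with no common point include at most $n+1$ sets with no common point. Hence there are $Q_1,\dots,Q_J\in\mathcal M_b$, with $J\le|\Omega|$, such that safety for all of them implies (1).

Let $\sigma$ be the first $k$ at which $\pi_k$ is unsafe for some $Q_j$ or $\sum_{i\le k}\mathcal R(\pi_i)>\gamma/100$. By (1), $\sigma\le K$ and $\sum_{k<\sigma}I^P_{\pi_k}(b)\le1/100$. Let $\Lambda$ be the sum of $b$ over all steps of the episodes before $\sigma$. Then $\mathbb E^P[1\wedge\Lambda]\le1/100$.

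Call a transition *rare* if $P(z,y)\le4b(z)/|\mathcal X|$. The rare transitions from $z$ have $P$-mass at most $4b(z)$ and $Q_j$-mass at most $9b(z)$. Let $\mathcal E$ be the event that $\Lambda\le1/18$ and no rare transition occurs before episode $\sigma$.

Consider the steps at which the running sum of $b$, including the current step, is at most $1$. The expected number of rare transitions at these steps is at most $4\,\mathbb E^P[1\wedge\Lambda]$. Together with Markov's inequality, this gives $\mathbb P^P(\mathcal E^c)\le(4+18)/100$.

On non-rare transitions, $\sqrt P\le2\sqrt{Q_j}$, so $(P-Q_j)^2/Q_j\le 9b(z)/|\mathcal X|$. Summing over the non-rare $y$,
$$\sum\frac{P^2}{Q_j}=\sum\Big[\frac{(P-Q_j)^2}{Q_j}+2P-Q_j\Big]\le1+18b(z).$$
Thus the product over steps of $e^{-18b}(P/Q_j)\mathbf 1\{\text{non-rare}\}$ is a nonnegative $P$-supermartingale. If $\mathcal L_j$ is the likelihood ratio of $P$ to $Q_j$ for the episodes before $\sigma$, it follows that $\mathbb E^P[\mathcal L_j\mathbf 1_{\mathcal E}]\le e$.

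Let $A_j$ be the event that $\pi_\sigma$ is unsafe for $Q_j$. It is determined by these episodes and the learner's randomness, and $\mathbb P^{Q_j}(A_j)\le\delta_0$. The Cauchy–Schwarz inequality gives
$$\mathbb P^P(A_j\cap\mathcal E)^2\le\mathbb E^P[\mathcal L_j^{-1}\mathbf 1_{A_j\cap\mathcal E}]\;\mathbb E^P[\mathcal L_j\mathbf 1_{\mathcal E}]\le e\,\delta_0 .$$

If no $A_j$ occurs and all policies are safe for $P$, then $R(K)>\gamma/100$. This fails with probability at most $0.22+J\sqrt{e\delta_0}+\delta_0<1/2$. Finally, let $\gamma\uparrow\mathsf C(P)$. ∎

We now construct a matching algorithm. Set
$$L=\log\frac{4|\mathcal X|^2|\mathcal A|KT}{\delta},\qquad B=|\mathcal X|^2|\mathcal A|L^2,\qquad\lambda_0=T\sqrt{K/B}.$$
Let $N_k(z)$ count the visits to $z$ before episode $k$. Let $\hat P_k$ be the empirical kernel, with unvisited rows chosen arbitrarily. Put $b_k(z)=|\mathcal X|L/(N_k(z)\vee1)$ and
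$$\mathcal C_k=\Big\{Q\in\mathcal M:\big(\sqrt{Q(z,y)}-\sqrt{\hat P_k(z,y)}\big)^2\le\tfrac{b_k(z)}{|\mathcal X|}\ \ \forall z,y\Big\}.$$
Write $\hat V_k(\pi)=V^{\hat P_k}_\pi$ and $\hat I_k(\pi)=I^{\hat P_k}_\pi(b_k)$. Define
$$F_k(\lambda)=\min_{\pi\in\Pi(\mathcal C_k)}\big\{\hat V_k(\pi)-\lambda\hat I_k(\pi)\big\},\tag{2}$$
$$\underline V_k=\inf\{V^Q_\pi:Q\in\mathcal C_k,\ S^Q_\pi\le p\}.$$

**Algorithm 1: C-pSRL**

*Input:* $\mathcal M$, $p$, $c$, $K$, $\delta\in(0,1)$, and $\bar{\mathsf C}\in[0,\infty]$. For $k=1,\dots,K$:

1. Compute $\hat P_k$, $b_k$ and $\mathcal C_k$.
2. Let $\lambda_k$ be the first $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ such that $F_k(\lambda)\le\underline V_k+\lambda B/K$ or $\lambda\ge500\,\bar{\mathsf C}$.
3. Play a minimizer $\pi_k$ of (2) at $\lambda_k$, and update the counts.

**Theorem 2 (C-pSRL is $p$-safe).** *For every input $\bar{\mathsf C}$, C-pSRL is $\delta$-safe on $\mathcal M$.*

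**Theorem 3 (Regret bound of C-pSRL).** *If $\bar{\mathsf C}\ge\mathsf C(P)$, then with probability at least $1-\delta$,*
$$R(K)\lesssim B\,\bar{\mathsf C}+T\sqrt{BK}.$$

**Remark 1.** Suppose some $\delta_0$-safe learner, possibly designed for $P$, has regret at most $R$ on $P$ with probability above $1/2$. By Theorems 1 and 3, C-pSRL with $\bar{\mathsf C}=100R$ has regret
$$\tilde{\mathcal O}\big(|\mathcal X|^2|\mathcal A|\,R+T|\mathcal X|\sqrt{|\mathcal A|K}\big)$$
on $P$. In this sense it is optimal on every instance and over every subclass of $\mathcal M$. The level $\delta_0$ is exponentially small, but $\log(1/\delta_0)=\tilde{\mathcal O}(T)$. A learner with polylogarithmic dependence on $1/\delta$, such as C-pSRL itself, reaches that level at a cost polynomial in $T$.

## 4 Learning Without a Safety Margin

In this section $\mathcal M=\mathcal M^s$ and $d=p-p^s\ge0$. Write $\zeta(Q)=p-\min_\pi S^Q_\pi$ and $\zeta=\zeta(P)$.

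Call a policy *free* if it follows $\pi^s$ until the first visit to $U$. Under every kernel, a free policy has the same risk as the baseline.

For distributions $u,v$, let $\mathsf h^2(u,v)=1-\sum\sqrt{uv}$ be the squared Hellinger distance. Let $\mathsf h^2_\pi(P,Q)$ be its value for the two laws of an episode. Put
$$D(P,Q)=\max_{\pi\text{ free}}\mathsf h^2_\pi(P,Q).$$

**Definition 4 (Effective margin).** For $\nu\ge1$,
$$m_\nu=\inf_{Q\in\mathcal M^s}\big\{\zeta(Q)+\nu D(P,Q)\big\},\qquad m=m_1 .$$

Clearly $d\le m\le m_\nu\le\zeta$. The effective margin is small when free episodes can barely distinguish $P$ from a model in which no policy has much slack.

**Theorem 4 (Regret bound with the effective margin).** *Run C-pSRL with $\bar{\mathsf C}=\infty$. If $m>0$, then with probability at least $1-\delta$, for all $\nu\ge1$,*
$$R(K)\lesssim\frac{T\sqrt{BK}}{\zeta}+\frac{TB}{m_\nu}\Big(T\nu+\frac1\zeta\Big).$$

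For the converse, let $G$ be the least regret of a free policy, and let $g=G/(2T)$. Thus $G>0$ means that the baseline must be changed to reach the optimum. We also use the following regularity assumption. It holds in the setting of [9], where the baseline is $p$-safe from every living state.

**Assumption 2.** Under $P$, every policy reaches $E$ within $T$ steps from every state. From every living state, $\pi^s$ reaches $E$ before $U$ with probability at least $\theta>0$.

**Theorem 5 (The effective margin is necessary).** *There is a universal constant $C_0$ with the following property. Let Assumption 2 hold, let $G>0$, and put $\Gamma=C_0T^2/(\theta g)^2$. Suppose $\mu>m$ and $\Gamma\mu\le p^s\wedge g^2$. Then every learner that is $\frac18$-safe on $\mathcal M^s$ satisfies, with probability at least $1/2$,*
$$R(K)\ge\frac G2\Big(K\wedge\frac1{\Gamma\mu}\Big).$$

The next result bounds the effective margin from below.

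**Proposition 1 (Coverage gives margin).** *Let $S^P_\pi=p-\rho$ with $\rho>0$. Suppose that, in expectation under $P$, some free policy visits each pair at least $\chi$ times as often as $\pi$ does before $\tau$. Then*
$$m_\nu\gtrsim\rho\wedge\frac{\nu\chi\rho^2}{Tp}.$$

Coverage can come from randomization in the baseline or from recovery after a failure.

**Corollary 1 (Recoverable failures).** *Suppose $\zeta>0$ and, under $P$, every policy leaves $H$ within $T_1$ steps. Suppose also that from each unsafe state, some policy returns to $x_0$ within $T-2T_1$ steps with probability at least $\varrho>0$. Then, for every $d\ge0$, C-pSRL with $\bar{\mathsf C}=\infty$ satisfies, with probability at least $1-\delta$,*
$$R(K)\lesssim\frac{T\sqrt{BK}}{\zeta}+\frac{T^3B}{\varrho\,\zeta^2}.$$

**Corollary 2 (Dichotomy at zero margin).** *Let $d=0$ and $G>0$, and let Assumption 2 hold. Let $\mathcal Z^\circ$ be the set of pairs that some free policy visits with positive probability under $P$.*

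*(a) If some policy with risk below $p$ uses only $\mathcal Z^\circ$ before $\tau$, then $m>0$, and C-pSRL has regret $\tilde{\mathcal O}(\sqrt K)$ on $P$.*

*(b) Otherwise $m=0$, and every learner that is $\frac18$-safe on $\mathcal M^s$ has $R(K)\ge GK/2$ with probability at least $1/2$.*

**Remark 2.** When $m=d$, Theorem 4 has the dependence on $K,d,\zeta$ obtained in [7]. The lower bound of [7] concerns the worst instance. Theorems 4 and 5 identify, up to polynomial factors, the instances on which a term $1/d$ really occurs.

## 5 Examples

**Example 1 (Recovery).** Let $H=\{1,2\}$, $U=\{3,4\}$, $E=\{5\}$, $x_0=1$ and $T=4$. There are two actions.

- State 1 leads to 3 with probability $1/4$, and otherwise to 2.
- At state 2, action 1 leads to 4 with probability $1/3$, and otherwise to 5. Action 2 leads to 5.
- State 4 leads to 5.

The only nonzero cost is $c(2,1)=1$. The baseline plays action 1, and $p^s=1/2$.

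Suppose state 3 leads to 5. No free policy plays $(2,2)$. Replacing that row by row $(2,1)$ gives $D=0$ and $\zeta(Q)=d$, so $m=d$. For small $d$, Theorem 5 gives $R(K)\gtrsim K\wedge d^{-1}$.

Suppose instead that state 3 leads to 2. Proposition 1 applies with $\rho\ge1/4$ and $\chi=1/3$. The regret is then $\tilde{\mathcal O}(\sqrt K)$, uniformly in $d\ge0$.

**Example 2 (The value of a proxy set).** Let $H=\{1,2\}$, $U=\{3\}$, $E=\{4\}$, $x_0=1$ and $T=3$. At state 1, action 1 leads to 2 and action 2 leads to 4. State 2 leads to 3 or 4 with equal probability, and 3 leads to 4. The only nonzero cost is $c(1,1)=1$. The baseline plays action 1, $p^s=1/2$, and $0<d\le1/4$.

On $\mathcal M^s$, we have $m=d$ as in Example 1. Now add the knowledge that $U'=\{2\}$ is a proxy set. We claim that $\mathsf C(P)\le4/\sqrt d$. Let $\pi'$ play action 2 once and then follow the baseline. There are three cases.

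- If $b(1,1)\ge\sqrt d$, the baseline has ratio at most $1/\sqrt d$.
- If $b(1,2)\le1/4$, then $\pi'$ is safe on $\mathcal M_b$ and has zero regret.
- Otherwise, $Q(1,1,2)\ge1-\sqrt d$ on $\mathcal M_b$. Every failure passes through state 2, so $S^Q_{\pi'}\le p^s/Q(1,1,2)\le\frac12+\sqrt d$. Mixing $\pi'$ into the baseline with weight $\sqrt d$ is therefore safe, and it gives $I\ge\sqrt d/4$.

For $d=1/K$, the proxy set thus lowers the regret from order $K$ to $\tilde{\mathcal O}(\sqrt K)$.

**Example 3 (The input $\bar{\mathsf C}$ is needed).** Let $T=1$, $p=1/2$, $d=K^{-3/4}\le1/4$ and $\mathcal M=\{P,P'\}$. Three actions have costs $\frac12,1,0$. The first two have risks $\frac12$ and $\frac12-d$. The third has risk $1$ under $P$ and $0$ under $P'$.

Action 1 is optimal under $P$, so $\mathsf C(P)=0$. Mixing action 3 into action 2 with weight $d$ shows that $\mathsf C(P')\le1/d$.

A policy that is safe for $P$ costs at least $1/2$, and it plays action 3 with probability at most $8d\,\mathcal R(\pi)$. So a learner that, with high probability, is safe and has regret $\tilde{\mathcal O}(\sqrt K)$ on $P$ most likely never tries action 3. It then behaves identically on $P'$, where its regret is at least $K/2$. Hence no single safe learner attains $\tilde{\mathcal O}(\mathsf C+\sqrt K)$ on both instances.

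## 6 Conclusion and Future Works

We characterized the regret of $p$-safe learning on every instance and under arbitrary prior knowledge, up to a polynomial factor and a standard $\sqrt K$ term. For a known baseline, the effective margin replaces the safety margin, and it decides whether learning is possible from the boundary of the safe set.

Two gaps remain. First, the results are statistical. We make no claim about the running time of (2), whereas the algorithms of [4–6] solve linear programs. Second, Theorems 4 and 5 match only up to a polynomial in $|\mathcal X|$, $|\mathcal A|$, $T$, $1/\zeta$, $1/\theta$ and $1/G$. The best such factor, and the best factor in Theorem 3, are left open.

## Appendix

Throughout, $C$ denotes a universal constant, and $u_0\in U$ is fixed. The distance $\mathsf h$ is a metric, and $\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h$. For $0\le f\le1$, the Euclidean triangle inequality gives
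$$\sqrt{\mathbb E_uf}\le\sqrt{\mathbb E_vf}+\sqrt2\,\mathsf h(u,v),\qquad \mathbb E_uf\le2\,\mathbb E_vf+4\,\mathsf h^2(u,v).\tag{3}$$
For any $f\ge0$, the bound $v\ge u-2\sqrt u\,|\sqrt u-\sqrt v|$ gives
$$\mathbb E_vf\ge\mathbb E_uf-2\sqrt2\,\mathsf h(u,v)\sqrt{\mathbb E_uf^2}.\tag{4}$$
We write $\mathsf h_{\pi,\tau}$ for the distance between episodes observed up to $\tau$.

The first lemma is a form of known Hellinger-process inequalities [16, 17]. We include a proof.

**Lemma 1.** *Let $e(z)=\mathsf h^2(P_z,Q_z)$ for any two kernels $P,Q$. Then*
$$\tfrac17I^P_\pi(e)\le\mathsf h^2_\pi(P,Q)\le14\,I^P_\pi(e).$$
*The same holds from any initial state, and for $\mathsf h_{\pi,\tau}$ with the sum restricted to $t<\tau$.*

**Proof.** Let $u,v$ be the two trajectory laws. Put $\psi=1\wedge\sum_te(Z_t)$ and $\phi=1-\prod_t(1-e(Z_t))$, so that $0.63\,\psi\le\phi\le\psi$. Let $s$ be the trajectory law for the rows $\sqrt{P_zQ_z}/(1-e(z))$, chosen arbitrarily when $e(z)=1$. Then $\sqrt{uv}=s(1-\phi)$ and $\mathsf h^2=\sum s\phi$. Since $u\le2\sqrt{uv}+(\sqrt u-\sqrt v)^2$, we get $\mathbb E_u\phi\le4\mathsf h^2$. This proves the lower bound.

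For the upper bound, cut the trajectory just before the first transition that would take $\sum e$ above $1/3$. Use primes for the resulting process. Then
$$\mathsf h'^2=\sum\sqrt{u'v'}\,\frac{\phi'}{1-\phi'},\qquad\phi'\le\psi\wedge\tfrac13 .$$
The inequality $\sqrt{u'v'}\le\frac32u'+\frac12(\sqrt{u'}-\sqrt{v'})^2$ gives $\mathsf h'^2\le\frac94\mathbb E_u\psi+\frac12\mathsf h'^2$. Hence $\mathsf h'^2\le\frac92\mathbb E_u\psi$. Using the same inequality and $\mathbb P_u(\text{cut})\le3\mathbb E_u\psi$,
$$\mathsf h^2\le\mathsf h'^2+\sum_{\text{cut}}\sqrt{u'v'}\le2\mathsf h'^2+\tfrac32\,\mathbb P_u(\text{cut})\le14\,\mathbb E_u\psi.\qquad∎$$

**Lemma 2 (Good event).** *With probability at least $1-\delta$, we have $P\in\mathcal C_k$ for all $k$ and $\sum_k\hat I_k(\pi_k)\lesssim B$. Moreover, put $w_k(\pi)=11\sqrt{\hat I_k(\pi)}$. For all $\pi$ and all $Q,Q'\in\mathcal C_k$,*
$$\tfrac1{58}\hat I_k(\pi)\le I^Q_\pi(b_k)\le58\,\hat I_k(\pi),$$
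$$|S^Q_\pi-S^{Q'}_\pi|\le w_k(\pi),\qquad|V^Q_\pi-\hat V_k(\pi)|\le Tw_k(\pi).$$

**Proof.** Each row of $Q\in\mathcal C_k$ is within squared Hellinger distance $b_k(z)$ of the empirical row. The displayed bounds follow from Lemma 1, (3) and $\mathrm{TV}\le\sqrt2\,\mathsf h$.

Let $\hat q$ be the frequency of $y$ in the first $n$ visits to $z$, and let $q=P(z,y)$. Chernoff's bound gives $\mathbb P[n\,\mathrm{kl}(\hat q,q)>L]\le2e^{-L}$, and $\mathrm{kl}(\hat q,q)\ge(\sqrt{\hat q}-\sqrt q)^2$. A union bound over $z$, $y$ and $n\le KT$ shows that $P\in\mathcal C_k$ for all $k$, except with probability $\delta/2$.

Let $\psi_k$ be the realized value of $1\wedge\sum_tb_k(Z_t)$ in episode $k$. Since $1\wedge x\le\log_2(1+x)$,
$$\sum_k\psi_k\le|\mathcal X|L\sum_{z,k}\Big(1\wedge\frac{N_{k+1}(z)-N_k(z)}{N_k(z)\vee1}\Big)\le|\mathcal X|^2|\mathcal A|L\,(1+\log_2KT)\le2B .$$
Given the past, $\mathbb E\,e^{-\psi_k}\le\exp(-\frac12I^P_{\pi_k}(b_k))$. By Markov's inequality, except with probability $\delta/2$,
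$$\sum_kI^P_{\pi_k}(b_k)\le2\sum_k\psi_k+2\log(2/\delta)\le6B.$$
Thus $\sum_k\hat I_k(\pi_k)\lesssim B$. ∎

***Proof of Theorems 2 and 3:*** Work on the good event. Since $P\in\mathcal C_k$ and $\pi_k\in\Pi(\mathcal C_k)$, every $\pi_k$ is safe. This proves Theorem 2.

For $\lambda\ge\lambda_0$, we have $T^2/\lambda\le\lambda B/K$. Lemma 2 therefore gives
$$|V^P_\pi-\hat V_k(\pi)|\le\tfrac\lambda2\hat I_k(\pi)+61\lambda B/K.\tag{5}$$

We claim that $F_k(\lambda_k)\le V^*+62\lambda_kB/K$. If the first condition in step 2 holds, this follows from $\underline V_k\le V^*$. Otherwise $\lambda_k\ge500\,\mathsf C(P)$. Since $\mathcal C_k\subset\mathcal M_{4b_k}$, Definition 3 provides $\pi\in\Pi(\mathcal C_k)$ with
$$\mathcal R(\pi)\le\mathsf C(P)\big(232\,\hat I_k(\pi)+1/K\big)\le\tfrac{\lambda_k}2\hat I_k(\pi)+\lambda_k/K .$$
Inserting this policy in (2) and using (5) proves the claim.

Applying (5) to $\pi_k$ now gives $\mathcal R(\pi_k)\le\frac32\lambda_k\hat I_k(\pi_k)+123\lambda_kB/K$. By Lemma 2,
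$$R(K)\lesssim B\max_k\lambda_k.\tag{6}$$
This also holds for $\bar{\mathsf C}=\infty$. Theorem 3 follows from $\lambda_k\le\lambda_0\vee1000\,\bar{\mathsf C}$. ∎

For a kernel $Q$ and $\alpha\in[0,1]$, let $Q^{(\alpha)}$ redirect a fraction $\alpha$ of every transition from $H$ into $U$ to a fixed goal state. The first entry into $U$ comes from $H$, and the expected number of entries is at most $TS^Q_\pi$. Coupling the two episodes therefore gives
$$S^{Q^{(\alpha)}}_\pi=(1-\alpha)S^Q_\pi,\qquad\mathsf h^2_\pi(Q,Q^{(\alpha)})\le\alpha TS^Q_\pi.\tag{7}$$

The next lemma turns "every plausible model has a policy with slack" into "one policy has slack in every plausible model".

**Lemma 3 (Certification).** *Let $\mathcal M=\mathcal M^s$ and $P\in\mathcal C_k$. Suppose $\hat I_k(\pi)\le\Delta$ for every free $\pi$, with $\Delta>0$. Then*
$$\rho:=\max_\pi\inf_{Q\in\mathcal C_k}(p-S^Q_\pi)\ \ge\ m_\nu-CT\nu\Delta .$$

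**Proof.** By compactness, there are finitely many $Q_i\in\mathcal C_k$ such that no policy has margin $\rho+\Delta$ in all of them. The minimax theorem for matrix games gives weights $\beta_i$, summing to one, such that
$$\sum_i\beta_iS^{Q_i}_\pi\ge p-\rho-\Delta\quad\text{for all }\pi.\tag{8}$$
Discard zero weights, and define the entrywise geometric mean $q(z,y)=\prod_iQ_i(z,y)^{\beta_i}$. By the AM–GM inequality, its rows sum to at most one. The same inequality shows that every path satisfies
$$q(\omega)=\prod_iQ_i(\omega)^{\beta_i}\le\sum_i\beta_iQ_i(\omega).\tag{9}$$

We next bound the missing mass. Numbers $x\in[s^2,t^2]$ with $0<s\le t$ satisfy $x+s^2t^2/x\le s^2+t^2$. Averaging gives the classical bound
$$\mathrm{AM}-\mathrm{GM}\le\mathrm{AM}-\mathrm{HM}\le(t-s)^2$$
for their weighted arithmetic, geometric and harmonic means. For $s=0$, the bound $\mathrm{AM}-\mathrm{GM}\le t^2$ is immediate. For our entries, $(t-s)^2\le4b_k(z)/|\mathcal X|$. Hence row $z$ of $q$ lacks at most $4b_k(z)$.

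Form a kernel $\tilde Q$ by sending the missing mass to $u_0$. Its rows are within squared Hellinger distance $5b_k(z)$ of those of $\hat P_k$. By Lemma 1 and (3), every free $\pi$ satisfies
$$\mathsf h^2_\pi(P,\tilde Q)\lesssim\Delta,\qquad I^{\tilde Q}_\pi(b_k)\lesssim\Delta.\tag{10}$$

Apply (9) to the trajectories that avoid $U$. This gives $S^{\tilde Q}_\pi\ge\sum_i\beta_iS^{Q_i}_\pi$ for every $\pi$. By (8), $\zeta(\tilde Q)\le\rho+\Delta$.

Now apply (9) to paths ending at the first entry into $U$. It shows that the baseline fails without using the added mass with probability at most $p^s$. Splitting on whether the running sum of $b_k$ exceeds one, the added mass is used with probability at most $5I^{\tilde Q}_{\pi^s}(b_k)$. Thus $S^{\tilde Q}_{\pi^s}\le p^s+C\Delta$.

Take the least $\alpha$ for which $Q=\tilde Q^{(\alpha)}$ lies in $\mathcal M^s$. Then $\alpha S^{\tilde Q}_{\pi^s}\lesssim\Delta$. By (7) and (10), $\zeta(Q)\le\rho+C\Delta$ and $D(P,Q)\lesssim T\Delta$. Definition 4 gives the claim. ∎

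***Proof of Theorem 4:*** Work on the good event. By (6), it suffices to show that $F_k(\lambda)\le\underline V_k+\lambda B/K$ whenever
$$\lambda\ge C\Big[\frac{\lambda_0}\zeta+\frac{T}{m_\nu}\Big(T\nu+\frac1\zeta\Big)\Big],$$
with $C$ sufficiently large. Put $\Delta=2T/\lambda$. If some $\pi\in\Pi(\mathcal C_k)$ has $\hat I_k(\pi)\ge\Delta$, then $F_k(\lambda)\le-T\le\underline V_k$. So assume that there is no such policy.

Free policies lie in $\Pi(\mathcal C_k)$. Lemma 3 therefore gives a policy $\pi^r$ with margin at least $m_\nu/2$ throughout $\mathcal C_k$. We enlarge this margin by a mixing argument of the kind used in [7].

Let $\pi^\circ$ minimize the risk under $P$, and suppose $w=w_k(\pi^\circ)>\zeta/2$. Mix $\pi^\circ$ into $\pi^r$ with weight $\beta=m_\nu/(4w)<1/2$. By Lemma 2, the mixture lies in $\Pi(\mathcal C_k)$. Its value of $\hat I_k$ is at least
$$\beta w^2/121>m_\nu\zeta/968\ge\Delta,$$
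a contradiction. Hence $\pi^\circ$ has margin at least $\zeta/2$ throughout $\mathcal C_k$.

Finally, take any $Q\in\mathcal C_k$ and any $\pi$ with $S^Q_\pi\le p$. Put $w=w_k(\pi)$ and $\beta=\zeta/(\zeta+2w)$. Then $\beta\pi+(1-\beta)\pi^\circ\in\Pi(\mathcal C_k)$ and $1-\beta=2\beta w/\zeta$. Consequently,
$$F_k(\lambda)-V^Q_\pi\le\beta\Big(\frac{5Tw}\zeta-\frac{\lambda w^2}{121}\Big)\le\frac{757\,T^2}{\lambda\zeta^2}\le\frac{\lambda B}K .$$
Taking the infimum of $V^Q_\pi$ completes the proof. ∎

***Proof of Theorem 5:*** We construct one kernel $Q'\in\mathcal M^s$ such that every policy that is safe for $Q'$ satisfies
$$\mathcal R(\pi)\ge G/2,\qquad\mathsf h^2_\pi(P,Q')\le\Gamma\mu/32.\tag{11}$$
The idea is to charge a little extra risk for saving cost and for gathering information.

*Step 1: a model with little slack.* Choose $Q\in\mathcal M^s$ with $\zeta(Q)\le\mu$ and $D(P,Q)\le\mu$. Put $e(z)=\mathsf h^2(P_z,Q_z)$.

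Form $Q^0$ from $Q$ by redirecting to $u_0$ every transition within $H$ that has $P$-probability zero. This lowers no policy's risk and increases no row distance from $P$. By (3), $S^{Q^0}_{\pi^s}\le p^s+2\mu$. By Assumption 2, every policy leaves $H$ within $T$ steps under $Q^0$.

Let $W(x)$ be the largest probability under $Q^0$ of reaching $E$ before $U$. Then $W=1$ on $E$, $W=0$ on $U$, and
$$\sum_yQ^0(x,a,y)W(y)\le W(x)\quad(x\in H),\qquad W(x_0)\le1-p+\mu.\tag{12}$$

*Step 2: the charge for information.* A *free continuation* from a state or pair follows $\pi^s$ until $U$ is visited, apart from any prescribed first action. Let $\iota(\cdot)$ be the maximum of $\mathbb E^P[1\wedge\sum_te(Z_t)]$ over free continuations, with $\iota=0$ after termination. Lemma 1 gives $\iota(x_0)\le7\mu$.

Switching from one free continuation to another at time $t$ yields a free continuation. Hence, along any free continuation, $\mathbb E^P\iota(X_t)$ and $\mathbb E^P\iota(Z_t)$ are at most the initial value of $\iota$. Here $t\ge1$ if the start is a pair.

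Define $\epsilon(x,a)=\iota(x)\vee\iota(x,a)$, so that $e\le\epsilon\le1$. We obtain
$$\mathbb E^P_{\pi^s}\sum_{t<\tau}\epsilon(Z_t)\le14T\mu.\tag{13}$$
Also, under any policy, for $t<\tau$,
$$\mathbb E^P\Big[\mathbf 1\{X_{t+1}\in U\}\sum_{j>t}\epsilon(Z_j)\ \Big|\ Z_0,\dots,Z_t\Big]\le2T\epsilon(Z_t).\tag{14}$$

Let $H_0=\{x\in H:W(x)<\theta/2\}$. From $x\in H_0$, the baseline succeeds with probability at least $\theta$ under $P$, and less than $\theta/2$ under $Q^0$. By (3), the two laws have $\mathsf h^2\ge\theta/24$. Lemma 1 then gives $\iota(x)\ge\theta/336$.

For large $C_0$, it follows that $x_0\notin H_0$. It also follows that $P(z,H_0)\le336\,\epsilon(z)/\theta$. By (3),
$$Q^0(z,H_0)\le676\,\epsilon(z)/\theta.\tag{15}$$

*Step 3: the charge for saving cost.* Let $V^\circ(u)$ be the least unconstrained cost from $u$ under $P$. For $z=(x,a)$ with $x\in H$, put
$$\bar c(z)=c(z)+\sum_{u\in U}P(z,u)V^\circ(u).$$
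Let $\varphi(x)$ be the maximum, over policies started at $x$, of $\mathbb E^P\sum_{t<\tau}\bar c(Z_t)$. Each such expectation is the cost of a policy, so it lies in $[-T,T]$. Define
$$r(z)=\frac1{2T}\Big(\varphi(x)-\bar c(z)-\sum_{y\in H}P(z,y)\varphi(y)\Big)\ge0,\qquad Y=\sum_{t<\tau}r(Z_t).$$

By telescoping, the expected remaining sum of $r$ from any pair is at most one. Hence $r\le1$ and $\mathbb E^P_\pi Y^2\le2$. Moreover, $V^P_\pi\ge\varphi(x_0)-2T\,\mathbb E^P_\pi Y$, with equality for the best free policy. Writing $y_s=\mathbb E^P_{\pi^s}Y\le1$, we conclude that
$$\mathbb E^P_\pi Y\le y_s+g/2\quad\Longrightarrow\quad\mathcal R(\pi)\ge G/2.\tag{16}$$

*Step 4: the alternative.* Let $\eta=C_1T\mu/g^2$, where $C_1$ is fixed below. For $z=(x,a)$ with $x\in H$, set
$$\kappa(z)=1\wedge\frac{168\,\epsilon(z)+\eta r(z)}{W(x)},\qquad\ell(z)=\kappa(z)W(x),$$
with $\kappa=1$ if $W(x)=0$. Then $\kappa=1$ on $H_0$, and throughout $H$,
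$$\epsilon\le\kappa\le(336\,\epsilon+2\eta)/\theta.\tag{17}$$
Form $Q^1$ from $Q^0$ by sending a fraction $\kappa(z)$ of each such row to $u_0$. Write $\ell(\pi)=\mathbb E^{Q^1}_\pi\sum_{t<\tau}\ell(Z_t)$.

Telescoping (12) gives the first inequality below. Telescoping the baseline's success probability under $Q^0$, which is at most $W$, gives the second:
$$S^{Q^1}_\pi\ge p-\mu+\ell(\pi),\qquad S^{Q^1}_{\pi^s}\le p^s+2\mu+\ell(\pi^s).\tag{18}$$

We have $\ell(\pi^s)=\mathbb E^{Q^0}_{\pi^s}f$, where
$$f=\sum_{t<\tau}\ell(Z_t)\prod_{j<t}(1-\kappa(Z_j))\in[0,1].$$
By (13), $\mathbb E^P_{\pi^s}f\le\eta y_s+CT\mu$. By Lemma 1, $\mathsf h^2_{\pi^s,\tau}(P,Q^0)\le98\mu$. So (3) gives $\ell(\pi^s)\le\eta y_s+C(T\mu+\sqrt{\eta\mu})$. Fix the universal constant $C_1$ large enough that
$$\ell(\pi^s)+4\mu\le\eta(y_s+g/4)\le2\eta .$$

Put $\ell'=\ell(\pi^s)+2\mu$. For large $C_0$, the hypothesis $\Gamma\mu\le p^s$ gives $\ell'\le p^s$. Define $Q'=(Q^1)^{(\alpha)}$ with $\alpha=\ell'/(p^s+\ell')$. By (7) and (18), $Q'\in\mathcal M^s$.

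From now on, let $\pi$ be safe for $Q'$. Since $d\le\mu$,
$$S^{Q^1}_\pi\le p(1+\ell'/p^s)\le p+\ell'+\mu .$$
By (18),
$$\ell(\pi)\le\eta(y_s+g/4)\le2\eta.\tag{19}$$

*Step 5: $\pi$ is costly.* Outside $H_0$, we have $\kappa\le2\ell/\theta$. Under $Q^1$, the set $H_0$ is visited at most once before $\tau$. It can be entered only from a pair with $\kappa<1$, where $\ell\ge168\,\epsilon$. By (15), the probability of entry from that pair is at most $5\ell/\theta$. Hence (19) gives
$$\mathbb E^{Q^1}_\pi\sum_{t<\tau}\kappa(Z_t)\le14\eta/\theta .$$
On living states, $\mathsf h^2(P_z,Q^1_z)\le2e(z)+2\kappa(z)\le4\kappa(z)$. Lemma 1 and (3) yield
$$\mathsf h^2_{\pi,\tau}(P,Q^1)\lesssim\frac\eta\theta,\qquad\mathbb E^P_\pi\Big[1\wedge\sum_{t<\tau}\kappa(Z_t)\Big]\lesssim\frac\eta\theta.\tag{20}$$

Let $\mathcal N$ be the event that $\kappa(Z_t)<1$ for all $t<\tau$. On $\mathcal N$, we have $\sum_{t<\tau}\ell(Z_t)\ge\eta Y$. By (20), $\mathbb P^P_\pi(\mathcal N^c)\lesssim\eta/\theta$. Using (4), the Cauchy–Schwarz inequality and $\mathbb E^P_\pi Y^2\le2$,
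$$\ell(\pi)/\eta\ge\mathbb E^{Q^1}_\pi[Y\mathbf 1_{\mathcal N}]\ge\mathbb E^P_\pi Y-C\sqrt{\eta/\theta}.$$
Since $\Gamma\mu\le g^2$, the last term is at most $g/4$ for large $C_0$. Now (19) and (16) prove the first part of (11).

*Step 6: $\pi$ is uninformative.* Sum (14) over those $t<\tau$ with $\sum_{j\le t}\epsilon(Z_j)\le1$. Together with (17) and (20), this gives
$$I^P_\pi(\epsilon)\le(1+2T)\,\mathbb E^P_\pi\Big[1\wedge\sum_{t<\tau}\epsilon(Z_t)\Big]\lesssim\frac{T\eta}\theta .$$
By (17), every row satisfies $\mathsf h^2(P_z,Q^1_z)\lesssim(\epsilon(z)+\eta)/\theta$. Lemma 1 therefore gives $\mathsf h^2_\pi(P,Q^1)\lesssim T\eta/\theta^2$. By (7),
$$\mathsf h^2_\pi(Q^1,Q')\le T\ell'p/p^s\le3T\eta.$$
Thus $\mathsf h^2_\pi(P,Q')\lesssim T^2\mu/(\theta g)^2$. For large $C_0$, this is the second part of (11).

*Step 7: change of measure.* Let $n=K\wedge\lceil1/(\Gamma\mu)\rceil$. Let $\sigma$ be the first episode whose policy is unsafe for $Q'$. Consider the learner's randomness together with the episodes before $\sigma\wedge n$. By (11), the laws of this record under $P$ and $Q'$ satisfy
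$$1-\mathsf h^2\ge(1-\Gamma\mu/32)^{n-1}\ge31/32.$$

The record determines the event $\{\sigma\le n\}$, which has $Q'$-probability at most $1/8$. By (3), its $P$-probability is at most $3/8$. Hence, with probability at least $1/2$, all policies are safe for $P$ and the first $n$ are safe for $Q'$. In that case $R(K)\ge nG/2$. ∎

***Proof of Proposition 1:*** Kernels with $\zeta(Q)>\rho/2$ contribute at least $\rho/2$ to the infimum in Definition 4. For any other $Q\in\mathcal M^s$, we have $S^Q_\pi\ge p-\rho/2$. By (3), $\mathsf h^2_{\pi,\tau}(P,Q)\ge\rho^2/(32p)$.

Let $\pi^f$ be the covering free policy, and put $e(z)=\mathsf h^2(P_z,Q_z)$. Lemma 1 gives
$$\mathsf h^2_{\pi,\tau}(P,Q)\le\frac{14}\chi\,\mathbb E^P_{\pi^f}\sum_te(Z_t)\le\frac{14T}\chi I^P_{\pi^f}(e)\le\frac{98T}\chi D(P,Q).$$
Hence $D(P,Q)\gtrsim\chi\rho^2/(Tp)$. ∎

***Proof of Corollary 1:*** Suppose $S^P_{\pi^s}\ge p/2$. Consider the free policy that, after a failure, tries to return to $x_0$ and then runs a risk-minimizing policy. Proposition 1 applies with $\rho=\zeta$ and $\chi=\varrho p/2$.

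If $S^P_{\pi^s}<p/2$, apply Proposition 1 to the baseline itself, with $\rho>p/2$ and $\chi=1$.

In both cases $m_{1/\zeta}\gtrsim\varrho\zeta/T$. The result follows from Theorem 4 with $\nu=1/\zeta$. ∎

***Proof of Corollary 2:*** A mixture of free policies visits every pair of $\mathcal Z^\circ$ with positive probability. So (a) follows from Proposition 1 and Theorem 4.

For (b), let $Q$ agree with $P$ on $\mathcal Z^\circ$ and send every other pair to $u_0$. Then $Q\in\mathcal M^s$ and $D(P,Q)=0$.

Given any $\pi$, let $\pi'$ switch to the baseline when $\pi$ would first choose a pair outside $\mathcal Z^\circ$. By Assumption 2, the baseline's actions at any living state reached through $\mathcal Z^\circ$ again belong to $\mathcal Z^\circ$. Thus $\pi'$ uses only $\mathcal Z^\circ$ before $\tau$, and $S^Q_\pi\ge S^P_{\pi'}\ge p$.

Therefore $\zeta(Q)=0$ and $m=0$. Apply Theorem 5 with $\mu$ sufficiently small. ∎
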